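# CERTIFYING WHERE TO STORE: A SIMPLER PROOF FOR QUERY-AWARE IVF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query-aware IVF chooses the lists that hold each vector by looking at sample queries. Its main theorem certifies that, for all placements at once, the query time measured on the sample carries over to future queries. The original proof cites a Chernoff bound, inverts it by solving a quadratic inequality, and collects the resulting square roots with Cauchy–Schwarz. We give a proof from first principles that needs none of these three steps. It has one lemma and uses only Markov's inequality, a union bound and $1+x\le e^x$. The hypotheses and constants are unchanged. With one more line of calculus, the same lemma proves the companion theorem on recall and sharpens both guarantees.

## 1 INTRODUCTION

An inverted-file (IVF) index groups vectors into lists, and each nearest neighbor query reads only a few of them. *Learning Where to Store* (Anonymous, 2026) uses a sample of queries to decide which vectors to copy into which lists. Since the placement is fitted to the sample, its measured cost could be misleadingly low. That paper's main guarantee, Theorem 3.1, bounds this effect, and its Theorem 3.2 does the same for recall. We reprove both, keeping their numbering.

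The cost of a placement is a linear function of the frequencies with which the lists are probed. The original proof bounds each frequency by a nonlinear expression, and most of its work goes into handling that expression:

1. The Chernoff bound involves the square root of the *true* frequency, so a quadratic inequality must be solved to express it through the observed one.
2. The result has one square root per list, so Cauchy–Schwarz is needed to recover the observed cost.

These square roots come from optimizing a free parameter inside the proof of the Chernoff bound. Before that optimization, the bound is linear.

> **Main Idea**: Leave the parameter free, add up the linear bounds of the lists, and only then set the parameter to suit the placement.

One might object that the parameter now depends on the sample. We avoid the problem by asking only that each list's probe count reach a fixed quantile of its own distribution. This event does not mention the parameter, and it implies the linear bound for every value of it.

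**Summary of Contributions and Organization.** Section 2 fixes notation, and Section 3 states the guarantees.

- **Query time.** We prove Theorem 3.1 in full without citing any concentration inequality (Appendix A), and compare the two proofs step by step (Section 4).
- **Recall and constants.** The same lemma gives Theorem 3.2 with its last term halved, and a query-time bound with no condition on the placement (Corollary 3.3).

**Additional Related Work on Linear Bounds.** Our ingredients are classical. The exponential-moment method is that of Chernoff (1952), and its extension to $[0,1]$-valued variables by convexity is due to Hoeffding (1963). Working at an exact quantile is the tail inversion behind the test set bound of Langford (2005).

Bounds that are linear in the sample mean are familiar in PAC-Bayesian theory, following Catoni (2007); Foong et al. (2021) discuss their relation to the Chernoff test set bound. Two results are closest to our lemma:

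- McAllester (2013, Theorem 1) gives a linear bound valid for all parameter values. It could replace our lemma, but it is derived from the Chernoff bound by converting the square root back into a free parameter. We skip that round trip.
- Rodríguez-Gálvez et al. (2024, Section 2.2) obtain the same expression as our lemma for general posteriors, from the Seeger–Langford bound and with an extra confidence term of order $\log m$. They also relax it to a square-root form, as we do for recall.

We therefore claim no novelty for the lemma as an inequality. Our contribution is the short route through it to the IVF guarantees.

## 2 PRELIMINARIES

**Placements.** Let $P$ be a set of $n$ vectors, to be stored in $t$ lists. The centroids of the lists determine the set $R_\ell(q)\subseteq[t]$ of $\ell$ lists that a query $q$ probes. A *placement* is a set $A\subseteq P\times[t]$, with lists $L_j(A)=\{p:(p,j)\in A\}$. The *primary placement* $F$ stores each vector once, at its nearest centroid. Ties are broken by a fixed rule, and logarithms are natural.

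**Query time.** The *learning set* $Q$ consists of $m$ independent queries from a distribution $\mathcal Q$. Write $\pi_j=\Pr_{q\sim\mathcal Q}[j\in R_\ell(q)]$, and let $\hat\pi_j$ be the fraction of $Q$ that probes list $j$. The true cost, observed cost and size of $A$ are sums with the same nonnegative weights:

$$\mathrm{Cost}(A)=\sum_j\pi_j|L_j(A)|,\qquad \widehat{\mathrm{Cost}}(A)=\sum_j\hat\pi_j|L_j(A)|,\qquad |A|=\sum_j|L_j(A)|.\tag{1}$$

**Recall.** A query *misses* a vector if no list it probes contains that vector. Consider the fraction of its $K$ nearest neighbors that a query misses under $A$. Let $\sigma(A)$ be the mean of this fraction under $\mathcal Q$, and $\hat\sigma(A)$ its average over $Q$. The true and observed recall are $1-\sigma(A)$ and $1-\hat\sigma(A)$.

## 3 GUARANTEES

As in Anonymous (2026), all statements assume that the centroids are chosen independently of $Q$, and $\eta\in(0,1)$ is fixed. Appendix A contains the complete proofs.

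**Theorem 3.1** (Certified query time; Anonymous, 2026)**.** *The following holds with probability at least $1-\eta$, simultaneously for all placements $A$. If $m\,\widehat{\mathrm{Cost}}(A)\ge 2|A|\log(2t/\eta)$, then*

$$\mathrm{Cost}(A)\le(1+\varepsilon)\,\widehat{\mathrm{Cost}}(A),\qquad \varepsilon=2\sqrt{\frac{2|A|\log(2t/\eta)}{m\,\widehat{\mathrm{Cost}}(A)}}.$$

In particular, the certificate covers a placement computed from $Q$ by any algorithm. For $A=\emptyset$ both costs vanish, and we read $\varepsilon$ as $0$.

**Theorem 3.2** (Certified recall; Anonymous, 2026)**.** *The following holds with probability at least $1-\eta$, simultaneously for all placements $A\supseteq F$. If $b=|A\setminus F|$ and $\Lambda=b\log(nt)+\log(nt/\eta)$, then*

$$\sigma(A)\le\hat\sigma(A)+\sqrt{\frac{2\hat\sigma(A)\Lambda}{m}}+\frac{2\Lambda}{m}.$$

The proofs give slightly more than these statements.

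**Corollary 3.3** (Sharper constants)**.** *Theorem 3.2 holds with $\Lambda/m$ as its last term. Also, for $\lambda=\log(t/\eta)$, with probability at least $1-\eta$ all placements satisfy*

$$\mathrm{Cost}(A)\le\widehat{\mathrm{Cost}}(A)+\sqrt{\frac{2\lambda|A|\,\widehat{\mathrm{Cost}}(A)}{m}}+\frac{\lambda|A|}{m}.\tag{2}$$

In a later treatment of the same method, Ives et al. (2027, Theorem 3.4) state equation 2 with last term $4\lambda|A|/m$, for any fixed rule that routes queries to lists. Our proof uses nothing about $R_\ell$ except that it is fixed, so it gives their cost theorem as well.

## 4 DISCUSSION

**What makes the proof simpler?** Table 1 lists the steps of the two proofs. The only step we add is to name a quantile. In exchange, the proof of Theorem 3.1 optimizes nothing, solves no quadratic and estimates no square root. Its only use of the hypothesis is the inequality $r^2\le r$ for $r=\varepsilon/2$.

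Table 1: Steps in the two proofs of Theorem 3.1.

| step | Anonymous (2026) | this paper |
|---|---|---|
| exponential moment and Markov's inequality | inside the cited Chernoff bound | equation 4, at a quantile |
| optimize the exponent and estimate it to second order | inside the cited Chernoff bound | not needed |
| solve a quadratic in $\sqrt{\pi_j}$, square, and split a root | needed | not needed |
| union bound and weighted sum over lists | needed | needed |
| Cauchy–Schwarz over lists | needed | not needed |
| absorb the lower-order term using the hypothesis | needed | needed |

**Limitations.** The argument still rests on an exponential moment and a union bound. The saving is smaller for Theorem 3.2, where we keep the original count of placements and need one second-order estimate. Our comparison with Ives et al. (2027) concerns only the statement of their cost theorem; we have not examined the proof in their appendix.

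## A PROOFS

We condition on the centroids, which leaves the distribution of $Q$ unchanged. Probe indicators and missed fractions are then fixed functions of the query, with finitely many values in $[0,1]$.

**Lemma A.1.** *Let $X$ be a sum of $m$ independent copies of a variable $Z$ that has mean $\mu$ and takes finitely many values in $[0,1]$. For any $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$m\mu\le\Big(1+\frac1r\Big)\big(X\log(1+r)+\lambda\big)\qquad\text{for all } r>0 \text{ simultaneously}.\tag{3}$$

*Proof.* Let $k$ be the least value of $X$ with $\Pr[X\le k]\ge e^{-\lambda}$. By minimality, $\Pr[X<k]<e^{-\lambda}$. It therefore suffices to prove equation 3 with the constant $k$ in place of $X$.

For any $r>0$ we have $(1+r)^{-Z}\le 1-\frac{r}{1+r}Z$: this is an equality at $Z=0$ and $Z=1$, and holds between them by convexity. Markov's inequality, independence and $1+x\le e^x$ give

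$$e^{-\lambda}(1+r)^{-k}\;\le\;\mathbb E\big[(1+r)^{-X}\big]\;\le\;\Big(1-\frac{r\mu}{1+r}\Big)^m\;\le\;\exp\Big(-\frac{r\,m\mu}{1+r}\Big).\tag{4}$$

Taking logarithms yields $\frac{r}{1+r}\,m\mu\le k\log(1+r)+\lambda$, as required. □

*Proof of Theorem 3.1.* Put $\lambda=\log(2t/\eta)$ and apply the lemma to each probe count $X=m\hat\pi_j$, with $\mu=\pi_j$. All $t$ conclusions hold with probability at least $1-te^{-\lambda}\ge1-\eta$. On this event, weight them by $|L_j(A)|/m$ and add. By equation 1, for every $A$ and every $r>0$,

$$\mathrm{Cost}(A)\le\Big(1+\frac1r\Big)\Big(\widehat{\mathrm{Cost}}(A)\log(1+r)+\frac{\lambda|A|}{m}\Big).\tag{5}$$

For a nonempty $A$ satisfying the hypothesis, take $r=\varepsilon/2$. Then $0<r\le1$ and $\lambda|A|/m=\frac{r^2}{2}\widehat{\mathrm{Cost}}(A)$. Since $\log(1+r)\le r$,

$$\frac{\mathrm{Cost}(A)}{\widehat{\mathrm{Cost}}(A)}\le\Big(1+\frac1r\Big)\Big(r+\frac{r^2}{2}\Big)=1+\frac{3r}{2}+\frac{r^2}{2}\le1+2r=1+\varepsilon.\qquad\square$$

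*Proof of Theorem 3.2.* Apply the lemma to each $A\supseteq F$, with $X=m\hat\sigma(A)$, $\mu=\sigma(A)$ and $\lambda=\Lambda$. At most $(nt)^b$ placements have $|A\setminus F|=b$, so the failure probabilities sum to at most

$$\sum_{b=0}^{nt-n}(nt)^b\cdot\frac{\eta}{(nt)^{b+1}}\le\eta.$$

Next, $(1+r)\log(1+r)=\int_0^r(1+\log(1+s))\,ds\le r+r^2/2$. Hence, for $a,w\ge0$,

$$\inf_{r>0}\Big(1+\frac1r\Big)\big(a\log(1+r)+w\big)\;\le\;\inf_{r>0}\Big(a+\frac{ra}{2}+\frac wr+w\Big)\;=\;a+\sqrt{2aw}+w.\tag{6}$$

Divide equation 3 by $m$ and apply this with $a=\hat\sigma(A)$ and $w=\Lambda/m$. The theorem follows, with $\Lambda/m$ in place of its last term $2\Lambda/m$. □

*Proof of Corollary 3.3.* The recall bound was just shown. The union bound behind equation 5 needs only $te^{-\lambda}\le\eta$, so it allows $\lambda=\log(t/\eta)$. Applying equation 6 to equation 5, with $a=\widehat{\mathrm{Cost}}(A)$ and $w=\lambda|A|/m$, gives equation 2. □
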